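# Relaxation and compressibility of Brownian ensembles with translation-invariant initial spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinite size limit, a Brownian ensemble defines an evolution of translation-invariant spectra. We analyze this evolution for every Dyson index $\beta>0$. We prove that every non-empty translation-invariant spectrum of finite intensity relaxes to the $\mathrm{Sine}_\beta$ process with the same, possibly random, density. Mixtures of $\mathrm{Sine}_\beta$ processes are therefore the only fixed points in this class. A two-sided estimate ties the relaxation time to the length on which the initial density becomes flat. If the initial number of levels in a unit interval has a finite fourth moment, the spectral compressibility is exactly conserved. It thus equals one for every critical Brownian ensemble with a Poisson initial condition. For finite matrices, the results describe spacing statistics averaged over sufficiently long windows of levels.

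## I. INTRODUCTION

The spectra of systems near a localization transition are often modeled by a Brownian ensemble (BE), that is, by an initial Hermitian matrix with a Gaussian perturbation [1–5]. The perturbation enters the local statistics through a complexity parameter $\Lambda$, its variance in units of the squared mean level spacing. Sadhukhan and Shukla [1] call a BE critical when $\Lambda$ has a finite nonzero limit as the size $N$ grows, and they propose a theory of such ensembles for arbitrary initial conditions. Two questions underlie any such theory. Does the evolution in $\Lambda$ lead every initial spectrum to Wigner–Dyson statistics, or are there other fixed points? And which features of the initial spectrum survive at finite $\Lambda$?

The first question is the infinite-volume form of Dyson's conjecture on local equilibrium [2]. The dynamics of infinitely many levels was constructed in equilibrium by Spohn and Osada [6,7], and by Tsai for $\beta\ge1$ and quantitatively regular initial data [8]. Its convergence to equilibrium is known at the determinantal value $\beta=2$ for special initial configurations, by the work of Katori and Tanemura [9] and recently of Assiotis and Li [10]. For finite matrices there are strong relaxation theorems [11–13], which assume a regular initial density and $\Lambda\ge N^\varepsilon$. To our knowledge, neither convergence from a general translation-invariant spectrum nor the classification of fixed points has been established for any $\beta$.

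The second question concerns above all the compressibility $\chi=\lim_{r\to\infty}\Sigma^2(r)/r$, where $\Sigma^2(r)$ is the number variance at unit density. A value $0<\chi<1$ is a standard signature of criticality. For a Poisson initial condition and $\beta=1$, Ref. [1] obtains $\chi\approx1-4\sqrt2\,\pi\Lambda$, in support of a mapping between BEs and critical Anderson Hamiltonians [4]. The two-point function for $\beta=2$ points instead to $\chi=1$ [5,14].

We answer both questions for all $\beta>0$.

* Every non-empty translation-invariant spectrum of finite intensity converges to $\mathrm{Sine}_\beta$, the bulk limit of the Gaussian $\beta$-ensemble, with its own possibly random density. There are no other fixed points in this class (Theorem 3). No mixing or rigidity is assumed.
* The time this takes is set by the number of levels over which the initial density becomes flat (Theorem 2).
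* Under a fourth moment condition, $\sqrt{\Sigma^2(r)}$ changes by $O(1+\Lambda)$, uniformly in $r$. Hence $\chi$ is conserved (Theorem 5).

The proofs drive two spectra with the same noise, as in [15], and use the known monotonicity of level spacings [8,10,16]. The idea that discrepancies of opposite sign annihilate comes from Liggett's work on the exclusion process [17]; see also [18]. The new ingredient is an explicit lower bound on the rate of annihilation at a distance, Eq. (6). It takes the place of the local laws and rigidity estimates normally used to prove relaxation.

Section II defines the ensembles and their infinite size limit. Section III treats the approach to equilibrium and Section IV the compressibility. Section V specializes to the Poisson initial condition, Section VI discusses related ensembles and results, and Section VII concludes with open questions.

## II. BROWNIAN ENSEMBLES: FINITE AND INFINITE SPECTRA

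### 1. Level dynamics

Fix $\beta>0$. The letter $C$ denotes constants depending only on $\beta$. The levels $x_1\le\dots\le x_N$ of a BE obey

$$
dx_i=\sqrt{2/\beta}\,dB_i+v_i(x)\,dt,\qquad v_i(x)=\sum_{j\ne i}\frac1{x_i-x_j},\tag{1}
$$

where the $B_i$ are independent standard Brownian motions, independent of the initial condition. For $\beta=1,2,4$, $x(t)$ is distributed as the spectrum of $H_0+\sqrt t\,V$, with $V$ from the corresponding Gaussian ensemble and $\mathbb E|V_{12}|^2=1$ [2]. If $x(t)$ is a solution, so is $a\,x(t/a^2)$, with rescaled noise. When energies are measured in mean level spacings, $t$ is the complexity parameter $\Lambda$, up to a conventional constant.

We use three known facts.

**(A)** For every ordered initial point, ties allowed, Eq. (1) has a unique ordered strong solution. Each $1/(x_{i+1}-x_i)$ is almost surely locally integrable in time [19].

**(B)** The solution started at the origin has at time $t$ the density proportional to $\prod_{i<j}|x_i-x_j|^\beta e^{-\beta\sum x_i^2/4t}$ [20]. It obeys the semicircle law [16]. Its tridiagonal representation [21] and Gershgorin's theorem give $\mathbb E\max_i|x_i(t)|\le C\sqrt{Nt}$.

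**(C)** At $t=N/\pi^2$, this solution seen from any point $u_N=o(N)$ converges in law to the translation-invariant process $\mathrm{Sine}_\beta$, normalized here to intensity one. The probability that this process has no point in $(0,r]$ decays like a Gaussian in $r$ [22]. Its number of points there, minus $r$, has a Gaussian limit on the scale $\sqrt{\log r}$ [23].

### 2. Spacing laws

Write $g_i=x_{i+1}-x_i$, and let $\theta$ be the shift of labels. Let $\mathcal M$ be the set of shift-invariant laws on $[0,\infty)^{\mathbb Z}$ with finite mean $m=\mathbb Eg_0$. By the ergodic theorem, $\bar g=\lim n^{-1}(g_0+\dots+g_{n-1})$ exists almost surely and in $L^1$.

A *translation-invariant spectrum* $\xi$ will mean a stationary point process on $\mathbb R$ that is almost surely non-empty and has finite intensity $\rho$. Multiple points are allowed. Such spectra correspond bijectively to the laws $\mu\in\mathcal M$ with $\bar g>0$ almost surely, through the Palm formulas [24]

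$$
\mu(f)=\frac1\rho\,\mathbb E\sum_{x_i\in(0,1)}f(\theta^ig),\qquad 
\mathbb EF(\xi)=\frac1m\,\mathbb E_\mu\int_0^{g_0}F\Big(\sum_j\delta_{x_j-x_0-u}\Big)du,\tag{2}
$$

with $m=1/\rho$. We measure the flatness of the density over $\ell$ levels by

$$
D_\ell(\mu)=\mathbb E_\mu\Big|\frac{g_0+\dots+g_{\ell-1}}{\ell}-1\Big|.
$$

Let $\sigma$ be the spacing law of $\mathrm{Sine}_\beta$, and let $\gamma$ denote a sequence with this law. By Eq. (2), the probability that $(0,r]$ is empty equals $\mathbb E(\gamma_0-r)^+$. Fact (C) therefore gives

$$
c:=\|\gamma_0\|_3\in[1,\infty),\qquad \bar\gamma=1,\qquad D_\ell(\sigma)\to0 .\tag{3}
$$

### 3. Comparison of two spectra

For strictly ordered $x,x'$, put $w=x-x'$ and $R_{ij}=[(x_i-x_j)(x'_i-x'_j)]^{-1}>0$. Then $v_i(x)-v_i(x')=\sum_{j\neq i}R_{ij}(w_j-w_i)$. For every nondecreasing $\psi$ it follows that

$$
\sum_i\psi(w_i)\big(v_i(x)-v_i(x')\big)=-\sum_{i<j}R_{ij}(w_i-w_j)\big(\psi(w_i)-\psi(w_j)\big)\le0.\tag{4}
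$$

The spacings obey

$$
dg_i=\sqrt{2/\beta}\,(dB_{i+1}-dB_i)+b_i(g)\,dt,\qquad 
b_i(g)=\frac2{g_i}-\sum_{j\ne i,i+1}\frac{g_i}{(x_j-x_i)(x_j-x_{i+1})}.\tag{5}
$$

Call $g$ a *subsolution* if its entries are positive at almost all times and it satisfies Eq. (5) with a locally integrable drift at most $b(g)$. Each term of the sum is positive. The spacings of a group of consecutive levels inside a larger system are thus a subsolution of the equation for that group alone.

**Lemma 1.** *For levels $0,\dots,n$, let $g$ be a subsolution and $g'$ a solution with the same noise. Put $\delta=g-g'$ and, for an integer $K\ge1$,*

$$
P_a=\sum_{i=a}^{a+K-1}\delta_i^+,\qquad M_a=\sum_{i=a}^{a+K-1}\delta_i^-,\qquad L_a=\max(x_{a+2K}-x_a,\;x'_{a+2K}-x'_a).
$$

*Then, at almost every time,*

$$
\frac d{dt}\sum_i\delta_i^+\le-\sum_{a=0}^{n-2K}\frac{P_aM_a}{L_a^3}.\tag{6}
$$

*In particular, the order $g\le g'$ is preserved. For two solutions, $\sum_i|\delta_i|$ does not increase.*

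*Proof.* The noise cancels, so $\delta$ is absolutely continuous. For $j>i$ we have $w_j-w_i=\delta_i+\dots+\delta_{j-1}$. Hence $v_i(x)-v_i(x')=\sum_kq_{ik}\delta_k$, where

$$
q_{ik}=\sum_{j>k}R_{ij}\quad(i\le k),\qquad q_{ik}=-\sum_{j\le k}R_{ij}\quad(i>k).
$$

So $b(g)-b(g')=A\delta$ with $A_{ik}=q_{i+1,k}-q_{ik}$. Since $R_{ij}$ decreases as $i$ moves away from $j$, we have $A_{ik}\ge0$ for $i\ne k$. Also $\sum_iA_{ik}=q_{nk}-q_{0k}\le0$. Therefore

$$
\frac d{dt}\sum_i\delta_i^+\le\sum_k\delta_k\sum_{i:\,\delta_i>0}A_{ik}\le-\sum_{i,k:\;\delta_i\delta_k<0}A_{ik}|\delta_k|.\tag{7}
$$

The second step uses the column sum for the terms with $\delta_k>0$.

Let $a\le i<k<a+K$ and $a+K<j\le a+2K$. With $X=x_j-x_i$ and $X'=x'_j-x'_i$,

$$
R_{i+1,j}-R_{ij}=\frac1{(X-g_i)(X'-g'_i)}-\frac1{XX'}\ge\max\Big(\frac{g_i}{X^2X'},\frac{g_i'}{XX'^2}\Big)\ge\frac{|\delta_i|}{L_a^3}.
$$

Summing over these $K$ values of $j$ gives $A_{ik}\ge K|\delta_i|/L_a^3$. The pairs $i<k$ in $[a,a+K)$ thus contribute at least $KP_aM_a/L_a^3$ to the last sum in Eq. (7). Each pair lies in at most $K$ such intervals, which proves Eq. (6). ∎

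**Lemma 2.** *For $N$ levels, any initial condition and any $i$, we have $\mathbb E|x_i(t)-x_i(0)|\le C\sqrt{Nt}$.*

*Proof.* Let $x'$ solve Eq. (1) for $i$ levels, all started at $x_i(0)$, with noises $B_1,\dots,B_i$. The levels above $x_i$ only push $x_1,\dots,x_i$ downward. Eq. (4) with $\psi=\mathbf 1_{(0,\infty)}$ then shows that $\sum_{j\le i}(x_j-x'_j)^+$ remains zero. Thus $x_i(t)\le x_i'(t)$, and (B) bounds the upward displacement. The downward displacement is symmetric. ∎

### 4. The infinite size limit

Let $g$ have law $\mu\in\mathcal M$. For a finite interval $I$ of labels, let $g^I(t)$ be the spacings obtained by evolving only the levels in $I$, with noises $(B_i)_{i\in I}$. By Lemma 1 they decrease as $I$ grows. Define

$$
g_i(t)=\lim_{I\uparrow\mathbb Z}g^I_i(t),\qquad S_t\mu=\text{law of }g(t).
$$

The construction commutes with $\theta$, so $S_t\mu$ is shift-invariant.

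The system $[0,n]$ seen from label $a$ has the law of the system $[-a,n-a]$ seen from $0$. An average over $a$ of local expectations therefore converges to its value in the infinite system whenever dominated convergence applies. For nonnegative quantities, Fatou's lemma gives the corresponding inequality. We call this step *averaging over labels*.

**Lemma 3.** *The mean spacing is conserved, and*

$$
\sum_{i=0}^{n-1}\mathbb E\big(g^{[0,n]}_i(t)-g_i(t)\big)\le C\sqrt{nt},\qquad 
\mathbb E\Big|\sum_{i=0}^{n-1}\big(g_i(t)-g_i(0)\big)\Big|\le C\sqrt{nt}.\tag{8}
$$

*Let $g,g'$ be jointly shift-invariant, with finite means, and driven by the same noise. Then $e(t)=\mathbb E|g_0(t)-g'_0(t)|$ satisfies*

$$
e(t)+2\int_s^t\mathbb E\,\frac{P_0M_0}{L_0^3}\,du\le e(s)\qquad(s\le t)\tag{9}
$$

*for every $K$, with the ratio set to zero when $L_0=0$.*

*Proof.* We have $0\le g_0^I(t)\le g_0^{[0,1]}(t)$, and the right side is integrable by Lemma 2. Averaging over labels gives $n^{-1}\sum_{i<n}\mathbb Eg_i^{[0,n]}(t)\to\mathbb Eg_0(t)$. Lemma 2 for the two end levels gives

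$$
\mathbb E\Big|\sum_{i<n}\big(g_i^{[0,n]}(t)-g_i(0)\big)\Big|\le C\sqrt{nt}.
$$

Hence $\mathbb Eg_0(t)=m$, and the first bound in Eq. (8) follows. Its summands are nonnegative, so the triangle inequality gives the second.

For Eq. (9), add Eq. (6) for the system $[0,n]$ to the same inequality with $g$ and $g'$ exchanged. Integrate over $[s,t]$ and average over labels, using Fatou's lemma for the integral. ∎

By Eq. (8), $\bar g$ is conserved almost surely. A translation-invariant spectrum $\xi_0$ thus evolves into another one, $\xi_t$, defined from $S_t\mu$ by Eq. (2).

This evolution agrees with every shift-invariant solution of the infinite system of equations. Indeed, suppose the spacings $h$ of levels $(x_i)_{i\in\mathbb Z}$ solve Eq. (5) with $h(0)=g$, and that $(g_i,B_i,x_i(\cdot)-x_i(0))_i$ is shift-invariant. Lemma 1 gives $h(t)\le g(t)$. Since $(x_n(t)-x_n(0))/n\to0$ in probability, $h(t)$ has mean $m$. So $h(t)=g(t)$ almost surely.

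It is also the limit of finite ensembles. Consider a solution of Eq. (1) with $N$ levels and any initial condition, and a window $W_N$ of consecutive spacing labels. Let $\mu^N_t$ be the law of $\theta^{I}g(t)$, where $I$ is independent and uniform in $W_N$, and missing spacings are set to zero.

**Theorem 1 (critical ensembles).** *Suppose that $|W_N|/\sqrt N\to\infty$, that $\mu_0^N\to\mu\in\mathcal M$ weakly, and that $t_N\to t<\infty$. Then $\mu^N_{t_N}\to S_t\mu$ weakly. Moreover $S_{s+t}=S_sS_t$.*

*Proof.* It suffices to test against a bounded Lipschitz function $f$ of $g_0,\dots,g_{p-1}$. For $n>p$ put

$$
F_{n,t}(g)=\frac1n\sum_{i=0}^{n-p}\mathbb E\big[f(\theta^ig^{[0,n]}(t))\,\big|\,g(0)=g\big].
$$

This function is bounded, and it is continuous in $g$ by Lemma 1. It is continuous in $t$, uniformly in $g$, by Lemma 2.

Tile $W_N$, apart from fewer than $2n$ labels, by blocks of $n$ spacings, and evolve each block alone. The resulting spacings dominate the true ones. Their total excess is the sum of the changes in the block lengths, minus the change in the true length of the tiled region. By Lemma 2 its expectation is at most $C|W_N|\sqrt{t_N/n}+C\sqrt{Nt_N}$. Averaging over the $n$ positions of the tiling gives

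$$
\mu^N_{t_N}(f)=\mu_0^N(F_{n,t_N})+O_f\big(\sqrt{t_N/n}+1/n\big)+o(1).
$$

By Eq. (8), also $S_t\mu(f)=\mu(F_{n,t})+O_f(\sqrt{t/n}+1/n)$. Let $N\to\infty$ and then $n\to\infty$.

For the last assertion, start $N$ levels from $\mu$, use the Markov property at time $t$, and apply the first assertion twice. ∎

## III. APPROACH TO EQUILIBRIUM FROM AN ARBITRARY INITIAL CONDITION

### 1. Invariance of the Wigner–Dyson statistics

**Lemma 4.** *$S_t\sigma=\sigma$ for all $t$.*

*Proof.* Take as initial condition the ensemble in (C), whose density at the origin tends to one. Let $J_N=[-\varepsilon_NN,\varepsilon_NN]$, with $\varepsilon_N\to0$ slowly. By the semicircle law, there is a deterministic window with $|W_N|=(1+o(1))|J_N|\gg\sqrt N$ that contains the labels of all levels in $J_N$ with probability tending to one.

Let $0\le f\le1$ be a continuous function of finitely many spacings. On that event, for every $A>0$,

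$$
\sum_{i\in W_N}f(\theta^ig)\ge\int_{\{u:\,(u,u+1)\subset J_N\}}\min\Big(A,\sum_{x_i\in(u,u+1)}f(\theta^ig)\Big)du .
$$

Take expectations, apply (C), and let $A\to\infty$. Eq. (2) gives $\liminf\mu_0^N(f)\ge\sigma(f)$. The same holds for $1-f$, so $\mu_0^N\to\sigma$.

By (B), a further time $t$ changes the law only by the dilation $(1+\pi^2t/N)^{1/2}\to1$. Thus $\mu_t^N\to\sigma$ too, and Theorem 1 identifies this limit with $S_t\sigma$. ∎

### 2. Relaxation and its time scale

For $\mu,\nu\in\mathcal M$, let $d(\mu,\nu)$ be the infimum of $\mathbb E|g_0-g_0'|$ over shift-invariant couplings. Convergence in $d$ implies weak convergence.

**Theorem 2 (relaxation time).** *For every $\beta>0$, every $\mu\in\mathcal M$, every $t>0$ and all integers $n,\ell\ge1$,*

$$
D_n(\mu)-D_n(\sigma)-C\sqrt{t/n}\;\le\;d(S_t\mu,\sigma)\;\le\;D_\ell(\mu)+D_\ell(\sigma)+C\sqrt{\ell/t}.\tag{10}
$$

*The right side also bounds $\mathbb E|g_0(t)-\gamma_0(t)|$, where $g\sim\mu$ and $\gamma\sim\sigma$ start independently and share the same noise.*

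*Proof.* The triangle inequality gives $d(S_t\mu,\sigma)\ge D_n(S_t\mu)-D_n(\sigma)$. Eq. (8) gives $D_n(S_t\mu)\ge D_n(\mu)-C\sqrt{t/n}$. This proves the lower bound. By Lemma 4, $\gamma(t)$ has law $\sigma$ at all times, so it remains to prove the last assertion.

*Step 1: matching the block lengths.* Cut $\mathbb Z$ into blocks of $\ell$ labels, with an independent uniform offset. In each block let $G$ and $\Gamma$ be the sums of $g$ and of $\gamma$. Set $\tilde g_i=g_i\Gamma/G$ there, or $\tilde g_i=\gamma_i$ if $G=0$. The three sequences are jointly shift-invariant, and $\mathbb E\tilde g_0=1$. By Eq. (9),

$$
\mathbb E|g_0(t)-\tilde g_0(t)|\le\mathbb E|g_0-\tilde g_0|=\ell^{-1}\mathbb E|G-\Gamma|\le D_\ell(\mu)+D_\ell(\sigma).
$$

Put $\delta=\tilde g-\gamma$ and $e(t)=\mathbb E|\delta_0(t)|\le2$. We must show that $e(t)\le C\sqrt{\ell/t}$.

*Step 2: the two signs stay balanced.* The initial $\delta$ sums to zero over each block. Hence $\delta_i=w_{i+1}-w_i$, where $w_i$ is the sum of $\delta_j$ over the labels $j<i$ in the block of $i$. Since $|w_i|\le\Gamma$, Eq. (3) gives $\|w_i\|_3\le c\ell$.

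Position the two finite systems $[0,n]$ so that their levels differ initially by $w_i$. By Eq. (4), $\sum_i|w_i(t)|^3$ does not increase. A sum of consecutive $\delta$'s is a difference of two $w$'s. Averaging over labels therefore gives, in the infinite system,

$$
\|\delta_0(t)+\dots+\delta_{k-1}(t)\|_3\le2c\ell\qquad\text{for all }k\text{ and }t.\tag{11}
$$

*Step 3: annihilation.* Let $0<\varepsilon\le1$ and $K=\lceil4c\ell/\varepsilon\rceil$, so that $\ell\le K\le5c\ell/\varepsilon$. Consider a time at which $e\ge\varepsilon$, and put $Q=\min(P_0,M_0)$. Then $\mathbb E(P_0+M_0)=Ke$, while $\mathbb E|P_0-M_0|\le2c\ell$ by Eq. (11). So

$$
\mathbb EQ\ge\tfrac12(K\varepsilon-2c\ell)\ge K\varepsilon/4 .
$$

By Lemma 4 and Eq. (11), $\|L_0\|_3\le2cK+2c\ell\le4cK$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E\,\frac{P_0M_0}{L_0^3}\ge\frac{(\mathbb EQ)^2}{\mathbb EL_0^3}\ge\frac{\varepsilon^2}{1024\,c^3K}\ge\frac{\varepsilon^3}{C\ell}.
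$$

By Eq. (9), the nonincreasing function $e$ passes from $2\varepsilon$ to $\varepsilon$ within a time $C\ell/\varepsilon^2$. Summing these times over $\varepsilon=1,\frac12,\frac14,\dots$ down to any given value yields $e(t)\le C\sqrt{\ell/t}$. ∎

At a large time $t$, the spectrum is thus near equilibrium if its initial density is flat on a scale $1\ll\ell\ll t$. It is not near equilibrium if the density fails to be flat on some scale $n\gg t$.

**Theorem 3 (convergence and fixed points).** *Let $\beta>0$ and $\mu\in\mathcal M$. Let $\mu_\infty$ be the law of $\bar g\gamma$, with $g\sim\mu$ and $\gamma\sim\sigma$ independent.*

*(i) $d(S_t\mu,\mu_\infty)\to0$ as $t\to\infty$.*

*(ii) For every translation-invariant spectrum $\xi_0$, the process $\xi_t$ converges in law to $\mathrm{Sine}_\beta$ dilated to an independent random density, distributed as $\lim_{r\to\infty}\xi_0(0,r]/r$. If $\xi_0$ is ergodic with intensity one, the limit is $\mathrm{Sine}_\beta$.*

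*(iii) $S_t\mu=\mu$ for some $t>0$ if and only if $\mu$ is the law of $a\gamma$, with $a\ge0$ integrable and independent of $\gamma$. Such laws are fixed for all $t$.*

*Proof.* If $\bar g=1$, then $D_\ell(\mu)\to0$. Part (i) follows from Theorem 2 on letting $t\to\infty$ and then $\ell\to\infty$.

In general, evolve $g$ and $\bar g\gamma$ with the same noise and condition on $\bar g=a$. The conditional laws are shift-invariant with mean $a$. For $a>0$, scaling reduces the claim to the previous case at time $t/a^2$, and Lemma 4 shows that the law of $a\gamma$ is fixed. For $a=0$ both sequences vanish at all times, because the mean is conserved. The conditional expected distance is at most $2a$, so dominated convergence proves (i).

For bounded continuous $F$, the inner integral in the second formula of Eq. (2) is continuous on sequences whose sums diverge in both directions. It is bounded by $\|F\|_\infty g_0$. The variables $g_0(t)$ converge in law with constant mean and a limit of the same mean, so they are uniformly integrable. We may therefore pass to the limit in Eq. (2). That formula weights $\bar g$ by $\bar g/m$ for both $\mu$ and $\mu_\infty$, which identifies the law of the density. This proves (ii).

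If $S_t\mu=\mu$, then $\mu=S_{kt}\mu\to\mu_\infty$ as $k\to\infty$. The converse follows from Lemma 4 and scaling, as above. ∎

### 3. Finite spectra with a diverging complexity parameter

For a window $W$ and $\ell\le|W|$, let $D_{\ell,W}$ be the average over $a\in W$ of $|\ell^{-1}(g_a+\dots+g_{a+\ell-1})-1|$ at time zero, with labels read cyclically in $W$.

**Theorem 4.** *(i) For any deterministic initial condition with $N$ levels, $g(t)$ can be coupled to a sequence $\gamma\sim\sigma$ so that*

$$
\frac1{|W|}\sum_{i\in W}\mathbb E|g_i(t)-\gamma_i|\le D_{\ell,W}+D_\ell(\sigma)+C\sqrt{\ell/t}+C\,\frac{\sqrt{Nt}}{|W|}.
$$

*(ii) Let the initial conditions be arbitrary, and suppose $|W_N|/\sqrt N\to\infty$ and $t_N\to\infty$, however slowly. Then every weak limit point of $\mu^N_{t_N}$ with finite mean is the law of $a\gamma$, with $a\ge0$ independent of $\gamma\sim\sigma$.*

The value $a=0$ is not excluded. It describes levels that are much denser than the chosen unit of energy.

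*Proof.* (i) Let $h$ be the periodic extension of $(g_i(0))_{i\in W}$. Evolve it, and an equilibrium sequence $\gamma$, with the noise of the given system extended to all labels. A uniform random shift of $h$ has a law in $\mathcal M$ with $D_\ell=D_{\ell,W}$. Expectations at label zero for the shifted sequence are averages over $W$ for $h$. Theorem 2 therefore bounds the average of $\mathbb E|h_i(t)-\gamma_i(t)|$ by the first three terms. Lemma 3 gives $\sum_W\mathbb Eh_i(t)=\sum_Wg_i(0)$.

On $W$, both $g(t)$ and $h(t)$ are dominated by the spacings of the window evolved alone. By Lemma 2, the expected sums over $W$ of these three sequences differ by at most $C\sqrt{Nt}$. Hence $\sum_W\mathbb E|g_i(t)-h_i(t)|\le C\sqrt{Nt}$, and $\gamma(t)$ is the required sequence.

(ii) We use a scaling argument of Bénilan and Crandall [25]. Suppose $\mu^N_{t_N}\to\mu$ along a subsequence, with $\mu$ of finite mean. Since $|W_N|\to\infty$, $\mu$ lies in $\mathcal M$. Theorem 1 and the Markov property give $\mu^N_{t_N+1}\to S_1\mu$.

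Put $a_N^2=1+1/t_N$. The process $a_N^{-1}x(a_N^2\,\cdot)$ solves Eq. (1) with initial spacings $g(0)/a_N\le g(0)$. By Lemma 1, $a_N^{-1}g(t_N+1)$ can be coupled below a copy of $g(t_N)$. In the limit, $S_1\mu$ can be coupled below $\mu$ in every coordinate. The two laws have the same finite mean, so they are equal. Theorem 3(iii) completes the proof. ∎

## IV. SPECTRAL COMPRESSIBILITY AND ITS CONSERVATION

Although the local statistics relax, the long-range fluctuations keep a memory of the initial condition at every finite time. Write $\Sigma_t^2(r)=\operatorname{Var}\xi_t(0,r]$.

**Theorem 5.** *Let $\beta>0$, and let $\xi_0$ be a translation-invariant spectrum with $m_4=\mathbb E\,\xi_0(0,1]^4<\infty$. For all $r,t>0$, the counts $\xi_0(0,r]$ and $\xi_t(0,r]$ can be coupled at $L^2$ distance at most $C(1+t)\sqrt{m_4}$. Consequently,*

$$
\sup_{r>0}\Big|\sqrt{\Sigma^2_t(r)}-\sqrt{\Sigma_0^2(r)}\Big|\le C(1+t)\sqrt{m_4}.\tag{12}
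$$

*If $\xi_0$ has compressibility $\chi$, so does $\xi_t$ for every finite $t$.*

*Proof.* We first bound the flux of levels for a finite deterministic initial configuration $x$ of $N$ levels. Let $n_k$ be its number of levels in $[k,k+1)$, and put $Z=\sum_kn_k^4\ge N$.

*Step 1: a regularized configuration.* Move the levels of cell $k$ to the points $k+a/(2n_k)$, $a=1,\dots,n_k$. This gives a strictly ordered $y$ with $|x_i-y_i|\le1$.

The force on the $a$th level from its own cell is $2n_k\sum_{b\ne a}(a-b)^{-1}$. Its absolute value is at most

$$
2n_k\Big[2+\log\frac{n_k}{a}+\log\frac{n_k}{n_k+1-a}\Big],
$$

and the cubes of these bounds sum over $a$ to at most $Cn_k^4$. If $y_i$ and $y_j$ lie in cells $k\ne l$, then $y_i-y_j$ differs from $k-l$ by at most $1/2$. The force from the other cells is therefore at most

$$
h_k=\Big|\sum_{l\ne k}\frac{n_l}{k-l}\Big|+\sum_{l\ne k}\frac{n_l}{(k-l)^2}.
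$$

The discrete Hilbert transform is bounded on $\ell^4$ (M. Riesz), so $\sum h_k^4\le CZ$. Hölder's inequality gives $\sum n_kh_k^3\le CZ$. Altogether $\sum_i|v_i(y)|^3\le CZ$.

*Step 2: displacements.* Put $w_i=x_i(t)-y_i$ and $U(t)=Z+\mathbb E\sum_i|w_i|^3$. All moments are finite, since $\sum x_i(t)^2$ is a multiple of a squared Bessel process. Apply Itô's formula, and use Eq. (4) to replace $v(x(t))$ by $v(y)$. With Hölder's inequality and $N\le Z\le U$, this gives

$$
U(t)\le2Z+\int_0^t\mathbb E\sum_i\Big(3w_i^2|v_i(y)|+\frac6\beta|w_i|\Big)ds\le2Z+CZ^{1/3}\int_0^tU^{2/3}ds .
$$

Hence $U(t)\le C(1+t)^3Z$. The displacements $d_i=|x_i(t)-x_i(0)|$ thus satisfy

$$
\mathbb E\sum_i(1+d_i)^3\le C(1+t)^3Z.\tag{13}
$$

*Step 3: the flux.* Let $J(u)=\#\{i:x_i(t)\le u\}-\#\{i:x_i(0)\le u\}$. Then $|J|\le\sum_i\mathbf 1_{I_i}$, where $I_i$ is the interval between $x_i(0)$ and $x_i(t)$.

If $I_i$ meets $I_j$ and $d_j\le d_i$, then $|x_j(0)-x_i(0)|\le2d_i$. The number of such $j$ is at most $C(1+d_i)n^*_{k(i)}$. Here $k(i)$ is the initial cell of level $i$, and $n^*$ is the centered Hardy–Littlewood maximal function of $(n_k)$. Therefore

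$$
\int J^2\le C\sum_i(1+d_i)^2n^*_{k(i)}\le C\Big(\sum_i(1+d_i)^3\Big)^{2/3}\Big(\sum_kn_k(n_k^*)^3\Big)^{1/3}.
$$

The last sum is at most $CZ$ by the maximal inequality in $\ell^4$. With Eq. (13) we obtain

$$
\mathbb E\int J(u)^2du\le C(1+t)^2Z.\tag{14}
$$

*Step 4: the infinite size limit.* Apply Eq. (14) to the system $[0,n]$ drawn from the spacing law of $\xi_0$. We have $Z\le\sum_i\#\{j:|x_j-x_i|<1\}^3$. The first formula in Eq. (2) then gives $\mathbb EZ\le C(n+1)\,m\,m_4$.

Let $A_s(u)$ be the number of levels of this system in $(u,u+r]$ at time $s$. Define a probability law on pairs of integers by

$$
\Pi_n(\cdot)=\frac1{nm}\,\mathbb E\int_{x_0(0)}^{x_n(0)}\mathbf 1\{(A_0(u),A_t(u))\in\cdot\}\,du .
$$

Since $A_t(u)-A_0(u)=J(u+r)-J(u)$, its two coordinates have mean square difference at most $C(1+t)^2m_4$.

To identify the second marginal, test it against a bounded function $F$. By Lemma 2, the range of integration may be replaced by $[x_0(t),x_n(t)]$ at a cost $o(1)$. Split this range at the levels $x_i(t)$. The piece with label $i$ is bounded by $\|F\|_\infty g_i^{[i,i+1]}(t)$. As the system grows, it converges to the corresponding integral for $g(t)$, because $\bar g>0$. Averaging over labels and Eq. (2) show that the second marginal tends to the law of $\xi_t(0,r]$. Likewise the first tends to that of $\xi_0(0,r]$.

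By Fatou's lemma, any limit point of $\Pi_n$ is the required coupling. Eq. (12) follows from the triangle inequality for standard deviations. ∎

Eq. (12) also conserves every other divergent asymptotic form of $\Sigma^2(r)$, including the coefficient of a logarithm.

## V. CRITICAL BE DURING THE POISSON → WIGNER–DYSON TRANSITION

We now turn to the Rosenzweig–Porter ensemble $H=H_0+\lambda V$, with $\beta=1,2$ or $4$. Let $H_0$ be diagonal, with independent entries whose density $\varrho$ is continuous and positive at $E$. Measure energies in units of $1/(N\varrho(E))$, and put $\Lambda_N=(\lambda N\varrho(E))^2$. Let $\mu_{\rm P}$ be the law of independent exponential spacings of mean one.

**Corollary.** *Suppose $\Lambda_N\to\Lambda\in[0,\infty]$ and $\Lambda_N=o(N)$. Let $W_N$ be centered at the label $\lfloor N\int_{-\infty}^E\varrho\rfloor$, with $\sqrt{N(1+\Lambda_N)}\ll|W_N|\ll N$. Then the spacing law of $H$, averaged over $W_N$, converges to $S_\Lambda\mu_{\rm P}$ if $\Lambda<\infty$ and to $\sigma$ if $\Lambda=\infty$.*

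*For every $\beta>0$, the laws $S_\Lambda\mu_{\rm P}$ with $0\le\Lambda<\infty$ differ from each other and from $\sigma$. Each of them has*

$$
\Sigma^2(r)=r+O_\Lambda(\sqrt r)\quad(r\to\infty),\qquad\text{so that}\qquad\chi=1 .
$$

*Proof.* The spacings of $N$ uniform order statistics are independent exponentials $\mathcal E_0,\dots,\mathcal E_N$ divided by their sum. The initial levels with labels in $W_N$ tend uniformly to $E$ in probability. Their rescaled spacings are therefore $(1+o(1))\mathcal E_i$, uniformly and in probability.

For finite $\Lambda$, Theorem 1 applies. For $\Lambda=\infty$, take $\ell=\lfloor\sqrt{\Lambda_N}\rfloor$. Then $D_{\ell,W_N}\to0$ in probability, and Theorem 4(i) applies conditionally on $H_0$.

The number variance follows from Eq. (12). The coupling in Theorem 5 also shows that the count in $(0,r]$ has nondegenerate Gaussian fluctuations of order $\sqrt r$. By (C), $S_\Lambda\mu_{\rm P}\ne\sigma$. If two of these laws coincided, one would be a fixed point of some $S_t$ with $\bar g=1$. By Theorem 3 it would equal $\sigma$, a contradiction. ∎

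This confirms the proposal of [1] that a finite limit of $\Lambda_N$ yields statistics different from both end points. It rules out the fractional compressibility found there. The correction to $\chi$ in [1] is proportional to the principal value of $\int R_2(r)\,dr/r$, where $R_2$ is the two-point function. This integral vanishes because $R_2$ is even. The nonzero value arises from using the small-$r$ form $R_2\propto r$ also at negative $r$.

## VI. CONNECTION WITH OTHER ENSEMBLES AND RESULTS

Critical Anderson and power-law banded ensembles are expected to have $0<\chi<1$. By the Corollary, no spectrum with this property equals $S_\Lambda\mu_{\rm P}$ for any $\Lambda$. The mapping proposed in [4] may be a good approximation at short range, but it cannot then be an identity of limiting processes. Within the class of Theorem 5, a critical BE has fractional compressibility only if it inherits it. For example, independent gamma spacings of mean one and variance $\chi$ keep the compressibility $\chi$ at every finite $\Lambda$.

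Ref. [1] also proposes a second critical point, with off-diagonal variance of order $1/N$ and diagonal entries of order one. The bulk spacing is then of order $1/N$, so $\Lambda_N$ is of order $N$. Theorem 4(ii) leaves only dilations of $\mathrm{Sine}_\beta$, and their mixtures, as averaged bulk limits. This agrees with the known universality of deformed Wigner matrices [26].

Theorem 4 complements the relaxation theorems of [12,13]. Those results control a single spacing or a single energy, whereas ours averages over labels. In return, it holds for all $\beta>0$, needs no pointwise bound on the initial density, and needs no power of $N$ between $\Lambda$ and one.

The process $\mathrm{Sine}_\beta$ has also been characterized as the minimizer of a free energy [27] and as the solution of the loop equations [28]. Theorem 3 gives a dynamical characterization, together with global attraction, and uses neither of those results.

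## VII. CONCLUSION

For translation-invariant spectra of finite intensity and every $\beta>0$, the Brownian evolution has one equilibrium for each density, and every initial condition converges to a mixture of these equilibria. Under a fourth moment condition, the compressibility nevertheless stays at its initial value for all finite $\Lambda$. The limits $r\to\infty$ and $\Lambda\to\infty$ therefore do not commute when $\chi>0$, and $\chi$ cannot detect the criticality of such a BE.

Several questions remain. We do not claim that the exponents in Eq. (10) are optimal. It is plausible that the fourth moment in Theorem 5 can be weakened. We defined the infinite dynamics as a limit of finite ones, and have not shown that this limit solves the infinite system of stochastic equations for the roughest initial data. Wishart ensembles and eigenfunction statistics are not treated here.
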